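# The number of non-overlapping problems needed to solve the overlapping group lasso

Claude

*Autonomous unpublished manuscript*

**Abstract.** Qi and Li replace the overlapping group lasso penalty by its tightest separable relaxation and compare the two estimators statistically. We ask how many adaptively chosen separable problems it takes to solve the overlapping problem itself. Let $D$ be the largest ratio of their relaxation to the original penalty. With $m$ groups and $p$ variables, the worst-case answer for deterministic algorithms and constant relative error is
$$\min\{D,\ m^{1/3},\ p^{1/5}\}$$
up to logarithmic factors. The upper bound holds for every nonnegative convex loss and does not depend on the design matrix. The lower bound holds for the squared loss, even if each problem may use an arbitrary separable convex penalty. The term $D$ is sharp for every group structure once that structure is replicated polynomially many times. When each group is split into boundedly many parts, $O(\epsilon^{-1}\log(p/\epsilon))$ separable problems give relative error $\epsilon$.

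**Keywords:** overlapping group lasso · separable relaxation · Huber penalty · oracle complexity

## 1 Introduction

Explanatory variables often come in groups, such as the genes of a pathway or the parameters attached to an edge of a graphical model. The group lasso (Yuan and Lin, 2006) removes whole groups from a model. When groups share variables, the same penalty produces zero patterns that are unions of groups (Jenatton et al., 2011), but it no longer splits into a sum over disjoint blocks.

This makes optimization harder. Available methods use dual computation of the proximal operator (Yuan et al., 2011), smoothing (Chen et al., 2012), reparametrization (Poon and Peyré, 2022) or dimension reduction (Bai et al., 2026). Qi and Li (2022) change the penalty instead. They cut the groups along their intersections and construct a non-overlapping norm $\psi$ above the overlapping norm $\phi$, with no other separable mixed norm in between. They then compare the statistical guarantees of the two estimators, and explicitly leave aside approximation of the original optimization problem.

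This suggests a question. If a solver for separable penalties is available, *how many times must it be called to solve the overlapping problem?* In particular, does the tightness of $\psi$ determine the answer?

The closest results concern solvers for quadratic penalties. Building on Christiano et al. (2011), Chin et al. (2013) minimize a sum of $m$ Euclidean norms to relative error $\epsilon$ with $\tilde O(m^{1/3}\epsilon^{-8/3})$ weighted least squares problems. Ene and Vladu (2019) improve the dependence on $\epsilon$ for $\ell_1$ and $\ell_\infty$ regression. Jambulapati et al. (2022) use Lewis weights to replace the number of terms by the dimension in $\ell_\infty$ regression, again with exponent $1/3$. Adil et al. (2024) study non-quadratic proximal oracles built from one fixed norm, with lower bounds for zero-respecting algorithms. For transshipment, Sherman (2017) and Zuzic (2023) boost a crude solver to an accurate one at a cost polynomial in its approximation factor. To our knowledge, the question above has not been studied.

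In this paper, we answer it up to logarithmic factors for deterministic algorithms. We embed $\psi$ in a family of separable penalties whose lower envelope is exactly $\phi$, and give a rule for moving through this family. The number of calls is nearly linear in $D=\max\psi/\phi$ and never exceeds $\tilde O(p^{1/5})$, however many groups there are. For interlocking groups it is logarithmic in $m$, compared with $m^{1/3}$ for the quadratic methods. We then show that no other choice of separable convex penalties improves the exponents of $D$, $m$ or $p$.

Section 2 introduces the model and the algorithm. Section 3 gives the upper and lower bounds, and Section 4 discusses their limits. All proofs are in Appendix B.

## 2 Methodology

**Notation and Preliminaries.** We write $[k]=\{1,\dots,k\}$ and $r_+=\max\{r,0\}$. The subvector of $\beta$ on a set $S$ is $\beta_S$, and $\|\cdot\|$ is the Euclidean norm. The symbols $O(\cdot)$ and $\lesssim$ hide universal constants, and $\tilde O(\cdot)$ also hides logarithms. A function is *coercive* if its sublevel sets are bounded. Appendix A lists the main notation.

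### 2.1 Overlapping Group Lasso and Its Separable Relaxation

Let $G_1,\dots,G_m$ be nonempty groups covering $[p]$, with positive weights $w_g$ that include the tuning parameter. For a convex loss $L:\mathbb R^p\to[0,\infty)$, put
$$\phi(\beta)=\sum_g w_g\|\beta_{G_g}\|,\qquad F=L+\phi,\qquad F^*=\min F.$$

The induced partition $\mathcal G_1,\dots,\mathcal G_q$ of Qi and Li puts two variables together when they belong to exactly the same groups. We call its members *atoms*, and note that $q\le p$. Write $a\sim g$ if $\mathcal G_a\subseteq G_g$, and let $|\beta|\in\mathbb R^q$ have entries $|\beta|_a=\|\beta_{\mathcal G_a}\|$. Their relaxation is
$$\psi(\beta)=\sum_a W_a|\beta|_a,\qquad W_a=\sum_{g\sim a}w_g.$$
Let $K$ be the largest number of atoms in a group, and define the *distortion*
$$D=\max_{\beta\ne0}\psi(\beta)/\phi(\beta).$$
The triangle and Cauchy–Schwarz inequalities give $1\le D\le\sqrt K$.

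**Definition 1.** A *separable call* specifies a penalty $f(\beta)=\sum_a f_a(\beta_{\mathcal G_a})$, where each $f_a$ is proper, closed, convex and coercive. It returns some minimizer of $L+f$, together with the value and a subgradient of $L$ there. An algorithm knows $(G,w)$, accesses $L$ only through calls, and may output any vector. Its guarantee must hold for every valid sequence of answers.

One call can compute the estimator of Qi and Li, a weighted lasso estimator, or a weighted ridge estimator with any center. It can also evaluate the proximal operator of $L$. Taking $f$ to be the indicator of a point evaluates a subgradient.

### 2.2 From One Relaxation to the Overlapping Solution

Consider an end group in an interlocking structure, made of two atoms with norms $r_1$ and $r_2$. The bound $(r_1^2+r_2^2)^{1/2}\le r_1+r_2$ used by $\psi$ is exact only on the axes. The ridge bound $\eta/2+(r_1^2+r_2^2)/(2\eta)$ is exact on the circle of radius $\eta$, but its slopes are unbounded. We use a bound that is exact on that circle and has slope at most one in each atom.

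**Step 1: a family of separable relaxations.** For $\eta,r\ge0$, define the Huber function
$$H_\eta(r)=\max_{0\le y\le1}\{yr-\eta y^2/2\}.$$
It equals $r^2/(2\eta)$ for $r<\eta$ and $r-\eta/2$ otherwise. For $\eta\in[0,\infty)^m$, put
$$\psi_\eta(\beta)=\sum_g w_g\Big[\frac{\eta_g}2+\sum_{a\sim g}H_{\eta_g}(|\beta|_a)\Big].$$
Each $\psi_\eta$ is separable over the atoms. The construction is a use of Huber's concomitant scale (Huber, 1981; Owen, 2007), with one scale per group.

**Proposition 1.** *We have $\psi_0=\psi$ and $\phi\le\psi_\eta$ for every $\eta$. Equality holds at $\beta$ when $\eta_g=\|\beta_{G_g}\|$ for all $g$.*

**Step 2: a floor for the scales.** For $z\in\mathbb R^q$, write $z_g=(z_a)_{a\sim g}$. Let $z>0$ maximize $\sum_a\log z_a$ subject to $\sum_gw_g\|z_g\|\le1$. This is the factorization of Lozanovskii (1969), and it plays the role of Lewis weights. Set
$$\zeta_g=\frac12\Big(\|z_g\|+\frac1{mw_g}\Big),\qquad\text{so that}\quad\sum_gw_g\zeta_g=1.$$
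For $\alpha\in(0,1]$, define
$$\Lambda(\alpha)=\log\frac{4q}\alpha,\qquad
\tau(\alpha)=\min\Big\{K^{1/2},\ \frac D\alpha,\ m^{1/3},\ \Big(\frac{q\Lambda(\alpha)}{\alpha^4}\Big)^{1/5}\Big\}.\tag{1}$$
Both $z$ and $D$ come from convex programs that involve only $(G,w)$. For $D$, one maximizes $\sum_aW_az_a$ under the same constraint.

The algorithm raises a scale at once when it is too small, and lowers it slowly when it is too large.

> **Algorithm 1.** Input: $(G,w)$ and $\epsilon\in(0,1]$.
>
> 1. Let $\beta$ minimize $L+\psi$. Return it if $F(\beta)=0$. Otherwise set $\alpha=1/24$.
> 2. *(One round.)* Set $V=F(\beta)$, $\theta=1/(8\tau(\alpha))$, $T=\lceil\Lambda(\alpha)/(\alpha\theta)\rceil$ and $\eta^1_g=\max\{\|\beta_{G_g}\|,\alpha V\zeta_g\}$. For $t=1,\dots,T$, let $x^t$ minimize $L+\psi_{\eta^t}$, put $b^t_g=\|x^t_{G_g}\|$, and set
> $$\eta_g^{t+1}=\max\Big\{b_g^t,\ \ \eta_g^t\,e^{-\theta(1-b_g^t/\eta_g^t)_+},\ \ \alpha V\zeta_g\Big\}.$$
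> 3. If $F(x^T)\le(1-\alpha)V$, replace $\beta$ by $x^T$ and go to 2.
> 4. If $\alpha\le\epsilon/24$, return $\beta$. Otherwise halve $\alpha$ and go to 2.

## 3 Computational Properties

We bound the number of calls made by Algorithm 1 in Section 3.1 and give matching lower bounds in Section 3.2. Section 3.3 considers partitions other than the induced one.

### 3.1 Upper Bounds on the Number of Calls

**Theorem 1.** *For every $(G,w)$, every convex $L\ge0$ and every $\epsilon\in(0,1]$, Algorithm 1 returns $\hat\beta$ with $F(\hat\beta)\le(1+\epsilon)F^*$ after*
$$O\Big(\tau(\epsilon)\,\Lambda(\epsilon)\,\big(\epsilon^{-1}+\log D\big)\Big)$$
*separable calls.*

The bound involves no smoothness constant, restricted eigenvalue or bound on the solution. Its $m^{1/3}$ term recovers the exponent of Chin et al. (2013). The other three terms in (1) use the bounded slopes of $\psi_\eta$.

For interlocking groups, $K\le3$, so the bound is $O(\epsilon^{-1}\log(2m/\epsilon))$. For the squared loss $L(\beta)=\|Y-X\beta\|^2/(2n)$, the optimality condition for an exact minimizer $\hat\beta^G$ also gives
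$$\frac1{2n}\|X(\hat\beta-\hat\beta^G)\|^2\le F(\hat\beta)-F^*\le\epsilon F^*.$$
Thus the fitted values themselves are approximated, on every data set.

### 3.2 Lower Bounds on the Number of Calls

**Theorem 2.** *Let $T\ge1$.*

1. *Let $(G,w)$ be any structure with $q$ atoms and distortion $D\ge256(T+1)$. Take at least $qD^2$ copies of it on disjoint variables, which leaves the distortion unchanged. For every deterministic algorithm making at most $T$ separable calls, there are a squared loss and valid answers for which*
$$F(\hat\beta)>\frac{D}{128(T+1)}F^*.$$
2. *There is a structure with every variable in exactly two groups, and with*
$$K=O(T^2),\qquad m=O(T^3),\qquad p=O(T^5),$$
*on which no deterministic algorithm making at most $T$ separable calls guarantees $F(\hat\beta)\le2F^*$ for all squared losses.*

Part 1 gives the tightness of $\psi$ an operational meaning. On $\lceil qD^2\rceil$ copies of any structure, the number of calls needed for a factor of two is $D$, up to a factor $O(\log^2(2q))$. Part 2 shows that all the exponents in (1) are sharp simultaneously. Combining it with Theorem 1 and $D\le\sqrt K\le\sqrt p$ gives the following.

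**Corollary 1.** *Let $\mathcal N(D,m,p)$ be the least number of separable calls with which a deterministic algorithm can guarantee $F(\hat\beta)\le2F^*$ on all structures with distortion at most $D$, at most $m$ groups and at most $p$ variables. Then*
$$\min\{D,m^{1/3},p^{1/5}\}\ \lesssim\ \mathcal N(D,m,p)\ \lesssim\ \min\{D,m^{1/3},p^{1/5}\}\log^{11/5}(2p).$$

### 3.3 Other Partitions

One might hope to save calls by regrouping the variables. A *block call* is defined as in Definition 1, but with a penalty
$$f(\beta)=\sum_{B\in\pi}f_B(\|\beta_B\|).$$
Here $\pi$ is any partition of $[p]$ and may change between calls. Each $f_B$ is finite, convex, nondecreasing and nonconstant. This class contains every non-overlapping group lasso norm and every $\psi_\eta$.

**Theorem 3.** *Let the groups be the rows and columns of $2k^6$ disjoint $k\times k$ arrays, with unit weights, so that $K=k$. If*
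$$2\le T+1\le\frac{\sqrt k}{96\log_2(2k)},$$
*then no deterministic algorithm making at most $T$ block calls guarantees $F(\hat\beta)\le2F^*$ for all squared losses.*

Algorithm 1 solves these instances with $O(\sqrt K\log^2K)$ calls. As far as the dependence on $K$ is concerned, the fixed partition of Qi and Li is therefore as good as adaptive regrouping, up to logarithms.

## 4 Discussion

The estimator of Qi and Li is the first iterate of a scheme that solves the overlapping problem to any relative accuracy. The distortion of their norm governs the number of iterations until the limits $m^{1/3}$ and $p^{1/5}$ take over.

Our bounds count calls in the original $p$ variables. A Huber-penalized problem can cost more than a ridge problem, and we have run no timing experiments. The iterates need not have exact zeros. We do not claim that the dependence on $\epsilon$ is optimal, and the lower bounds do not cover randomized algorithms. For block calls, Theorem 3 settles the exponent of $K$, but the best exponent of $p$ remains open.

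## References

- Adil, D., Bullins, B., Jambulapati, A. and Sidford, A. (2024). Convex optimization with $p$-norm oracles. arXiv:2410.24158.
- Bai, Y., Poon, C. and Liang, J. (2026). Adaptive dimension reduction for overlapping group sparsity. arXiv:2601.20697.
- Chen, X., Lin, Q., Kim, S., Carbonell, J. and Xing, E. (2012). Smoothing proximal gradient method for general structured sparse regression. *Ann. Appl. Stat.* 6.
- Chin, H. H., Mądry, A., Miller, G. and Peng, R. (2013). Runtime guarantees for regression problems. *ITCS*. arXiv:1110.1358.
- Christiano, P., Kelner, J., Mądry, A., Spielman, D. and Teng, S.-H. (2011). Electrical flows, Laplacian systems, and faster approximation of maximum flow in undirected graphs. *STOC*.
- Ene, A. and Vladu, A. (2019). Improved convergence for $\ell_\infty$ and $\ell_1$ regression via iteratively reweighted least squares. arXiv:1902.06391.
- Huber, P. (1981). *Robust Statistics*. Wiley.
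- Jambulapati, A., Liu, Y. P. and Sidford, A. (2022). Improved iteration complexities for overconstrained $p$-norm regression. *STOC*.
- Jenatton, R., Audibert, J.-Y. and Bach, F. (2011). Structured variable selection with sparsity-inducing norms. *JMLR* 12.
- Lozanovskii, G. (1969). On some Banach lattices. *Siberian Math. J.* 10.
- Nemirovski, A. and Yudin, D. (1983). *Problem Complexity and Method Efficiency in Optimization*. Wiley.
- Owen, A. (2007). A robust hybrid of lasso and ridge regression. *Contemp. Math.* 443.
- Poon, C. and Peyré, G. (2022). Smooth over-parameterized solvers for non-smooth structured optimization. arXiv:2205.01385.
- Qi, M. and Li, T. (2022). The non-overlapping statistical approximation to overlapping group lasso. arXiv:2211.09221.
- Sherman, J. (2017). Generalized preconditioning and undirected minimum-cost flow. *SODA*.
- Yuan, L., Liu, J. and Ye, J. (2011). Efficient methods for overlapping group lasso. *NIPS*.
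- Yuan, M. and Lin, Y. (2006). Model selection and estimation in regression with grouped variables. *JRSS B* 68.
- Zuzic, G. (2023). A simple boosting framework for transshipment. *ESA*.

## Appendix A. Notation summary

| Symbol | Meaning |
|---|---|
| $p,\ m,\ q$ | numbers of variables, groups and atoms |
| $a\sim g$ | atom $a$ lies in group $g$ |
| $W_a$ | total weight of the groups containing atom $a$ |
| $K,\ D$ | largest number of atoms in a group; distortion |
| $\phi,\ \psi,\ \psi_\eta$ | overlapping norm; relaxation of Qi and Li; Huber relaxation |
| $z,\ \zeta$ | vectors defining the floor for the scales |

## Appendix B. Proofs

### B.1 Proof of Proposition 1

Since $H_0(r)=r$, we have $\psi_0=\psi$. Fix $g$ and $\beta$, and put $b=\|\beta_{G_g}\|$ and
$$J(\eta)=\frac\eta2+\sum_{a\sim g}H_\eta(|\beta|_a),\qquad
\rho(\eta)^2=\sum_{a\sim g}\min\{1,|\beta|_a^2/\eta^2\}.$$
The function $J$ is continuous on $[0,\infty)$, and for $\eta>0$,
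$$J'(\eta)=\tfrac12\big(1-\rho(\eta)^2\big).\tag{2}$$
The function $\rho$ is nonincreasing, is at most $b/\eta$, and equals $b/\eta$ for $\eta\ge b$. Hence $J$ is nonincreasing on $[0,b]$ and increasing afterwards. Its minimum is $J(b)=b$. Summing with weights $w_g$ finishes the proof. ∎

### B.2 Proof of Theorem 1

Say that a round *fails* if $F(x^T)>(1-\alpha)V$. We show that failure implies
$$F^*\ge(1-12\alpha)V.\tag{3}$$
The certificate is an average of gradients over the steps that make little progress, as in Christiano et al. (2011).

Dividing $L$ and $w$ by $V$ multiplies $z$ and $\zeta$ by $V$ and leaves the iterates unchanged. So assume $V=1$, and write $\Lambda=\Lambda(\alpha)$. We have
$$\theta\le1/8,\qquad\Lambda>4,\qquad\alpha\theta T\ge\Lambda.$$
Define
$$V_t=L(x^t)+\psi_{\eta^t}(x^t),\qquad\Delta_t=\psi_{\eta^t}(x^t)-\psi_{\eta^{t+1}}(x^t),$$
$$y^t_{ga}=\min\{1,|x^t|_a/\eta^t_g\},\qquad
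\rho^t_g=\Big(\sum_{a\sim g}(y_{ga}^t)^2\Big)^{1/2},\qquad
v^t_a=\sum_{g\sim a}w_gy^t_{ga}.$$

Each $\eta^{t+1}_g$ lies between $\eta^t_g$ and $b^t_g$. By Section B.1, every group therefore contributes a nonnegative amount to $\Delta_t$. Both $V_{t+1}$ and $F(x^t)$ are at most $V_t-\Delta_t$. Comparing $x^1$ with $\beta$ and using $J'\le1/2$ gives $V_1\le1+\alpha/2$. In a failed round, it follows that
$$1-\alpha\le V_t\le2,\qquad\sum_{t=1}^T\Delta_t\le2\alpha.\tag{4}$$
Thus the set $\mathcal T=\{t:\Delta_t\le1/T\}$ has at least $(1-2\alpha)T$ elements.

Fix $\xi\in\mathbb R^p$. Sum the inequality of Lemma 1(iv) below over $\mathcal T$, and apply Lemma 2, (4) and Cauchy–Schwarz:
$$TL(\xi)+\frac{1+2\alpha}{1-\alpha}T\phi(\xi)
\ge(1-2\alpha)(1-3\alpha)T-4\sqrt{2\alpha T/\theta}
\ge(1-9\alpha)T.$$
Hence $F(\xi)\ge(1-3\alpha)(1-9\alpha)$, which proves (3).

By (3), a failure at level $\alpha\le1/24$ gives $F(\beta)\le(1+24\alpha)F^*$. The output therefore has the required accuracy. The initial point satisfies $F(\beta)\le DF^*$, so at most $24\log D$ rounds succeed at the first level. Every later level $\alpha$ starts with $F(\beta)\le(1+48\alpha)F^*$, so it has at most 48 successful rounds and one failure. All levels exceed $\epsilon/48$, and a round at level $\alpha$ makes $O(\tau(\epsilon)\Lambda(\epsilon)/\alpha)$ calls. Summing over the levels proves the theorem. ∎

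### B.3 Lemmas for the proof of Theorem 1

Both lemmas concern a failed round with $V=1$. Put
$$c_a=z_a\sum_{g\sim a}w_g/\|z_g\|.$$
Then
$$c_az_a=1/q,\qquad c_a\le W_a,\qquad\langle c,|\xi|\rangle\le\phi(\xi)\quad\text{for all }\xi.\tag{5}$$
The first relation follows from the Lagrange condition for $z$ and $\sum_ac_az_a=1$. The second follows from $z_a\le\|z_g\|$, and the third from Cauchy–Schwarz in each group.

**Lemma 1.**

*(i) For $t\le T$, $|x^t|_a\le2/W_a$. For $t\le T+1$, $\sum_gw_g\eta^t_g\le4$ and $\alpha\zeta_g\le\eta^t_g\le4q\zeta_g$.*

*(ii) For $t\le T$,*
$$\Delta_t\ge\frac12\sum_gw_g\eta^t_g(\rho^t_g-1)_+^2+\frac\theta4\sum_{g:\,\eta^t_g>2\alpha\zeta_g}w_g\eta^t_g(1-\rho^t_g)_+^2.$$

*(iii) For every $g$, $\sum_{t=1}^T\min\{\rho_g^t,1/\theta\}\le(1+\alpha)T$.*

*(iv) For every $\xi$ and $t\le T$, $L(\xi)+\langle v^t,|\xi|\rangle\ge1-3\alpha-4\sqrt{\Delta_t/\theta}$.*

*Proof.* We omit the indices $t$ and $g$ where they are fixed.

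(i) We have $W_a|x|_a\le\phi(x)\le2$. By (5), $|x|_a\le2qz_a$, so $b_g\le4q\zeta_g$. The same holds for the starting point $\beta$, and the bounds on $\eta_g$ follow by induction. The sum is bounded because $\psi_\eta\ge\frac12\sum_gw_g\eta_g$ and $\psi_{\eta^{t+1}}(x^t)\le\psi_{\eta^t}(x^t)\le2$.

(ii) Suppose $b\ge\eta$. Then $\rho\ge1$, and the new scale is $b\ge\rho\eta$. For $s\ge\eta$ we have $\rho(s)\ge\rho\eta/s$. By (2),
$$J(\eta)-J(b)\ge\frac12\int_\eta^{\rho\eta}\Big(\frac{\rho^2\eta^2}{s^2}-1\Big)ds=\frac\eta2(\rho-1)^2.$$
Suppose instead that $b<\eta$ and $\eta>2\alpha\zeta_g$. Then $\rho=b/\eta$, and the new scale is $\kappa\eta$ with $\kappa=e^{-\theta(1-\rho)}\ge\rho$. Therefore
$$J(\eta)-J(\kappa\eta)=\frac\eta2(1-\kappa)\Big(1-\frac{\rho^2}\kappa\Big)\ge\frac{\theta\eta}4(1-\rho)^2.$$

(iii) We have
$$\log(\eta^{t+1}_g/\eta^t_g)\ge\theta\big(\min\{\rho^t_g,1/\theta\}-1\big).$$
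For $\rho<1$, this follows directly from the update. For $\rho\ge1$, use $\eta^{t+1}_g/\eta^t_g\ge\rho$ and $\log s\ge(s-1)/s$ with $s=\min\{\rho,1/\theta\}$. By (i), the left sides sum to at most $\Lambda\le\alpha\theta T$.

(iv) On atom $a$, the gradient of $\psi_\eta$ at $x$ points along $x_{\mathcal G_a}$ and has norm $v_a$. Since $-\nabla\psi_\eta(x)\in\partial L(x)$,
$$L(\xi)+\langle v,|\xi|\rangle\ge L(x)+\langle v,|x|\rangle=V_t+\frac12\sum_gw_g\eta_g(\rho_g^2-1).$$
The equality uses $y_{ga}|x|_a=H_{\eta_g}(|x|_a)+\eta_gy_{ga}^2/2$. The last term is at least $-\sum_gw_g\eta_g(1-\rho_g)_+$. Groups with $\eta_g\le2\alpha\zeta_g$ contribute at most $2\alpha$ to this sum. The others contribute at most $4\sqrt{\Delta_t/\theta}$, by (i), (ii) and Cauchy–Schwarz. Now apply (4). ∎

**Lemma 2.** *For every $\xi$,*
$$\sum_{t\in\mathcal T}\langle v^t,|\xi|\rangle\le\frac{1+2\alpha}{1-\alpha}\,T\phi(\xi).$$

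*Proof.* Call $g$ *wide* at step $t$ if $\rho_g^t>1/\theta$. By Lemma 1(ii),
$$\sum_{g\text{ wide}}w_g\eta_g^t(\rho_g^t)^2\le8\Delta_t\le\frac{8\alpha\theta}\Lambda\qquad(t\in\mathcal T).\tag{6}$$
If vectors $\tilde y_g^t=(\tilde y^t_{ga})_{a\sim g}$ satisfy $\|\tilde y_g^t\|\le\min\{\rho^t_g,1/\theta\}$, then Lemma 1(iii) gives
$$\sum_{t\in\mathcal T}\sum_gw_g\sum_{a\sim g}\tilde y^t_{ga}|\xi|_a\le(1+\alpha)T\phi(\xi).\tag{7}$$
We distinguish four cases, according to which term attains the minimum in (1).

**Case 1: $\tau=K^{1/2}$.** Since $\rho_g^t\le\sqrt K$, no group is wide. Apply (7) with $\tilde y=y$.

**Case 2: $\tau=D/\alpha$.** By Lemma 1(iii), each group is wide at most $2\theta T$ times. Since $y_{ga}^t\le1$, wide groups contribute in total at most $2\theta T\psi(\xi)\le\alpha T\phi(\xi)$. Apply (7) to the rest.

**Case 3: $\tau=m^{1/3}$.** A wide group has $w_g\eta_g\rho_g^2>\alpha/(2m\theta^2)=256\alpha\theta$. By (6), no group is wide at a step in $\mathcal T$. Apply (7).

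**Case 4: $\tau^5=q\Lambda/\alpha^4$.** Call a pair $g\sim a$ *fast* at step $t$ if $g$ is wide and $|x^t|_a\le b_g^t/4$. Put
$$e^t_a=\sum_{g:\,(g,a)\text{ fast}}w_gy^t_{ga},$$
and call $a$ *active* if $e^t_a>\alpha v^t_a$.

We first show that each atom is active at most $16\Lambda\theta T/\alpha$ times. Fix $a$, and consider the levels $r_\ell=2^{1-\ell}/W_a$ for $0\le\ell\le\lceil\log_2(4q/\alpha)\rceil$. There are at most $2\Lambda$ levels. The largest is at least $|x^t|_a$. The smallest is at most $\alpha/(2qW_a)$, which by (5) is at most $\alpha z_a/2\le\eta_g^t$ for all $g\sim a$. Define
$$Q^t_\ell=\sum_{g\sim a}\frac{w_g}{\max\{r_\ell,\eta_g^t\}}.$$
Cauchy–Schwarz, Lemma 1(i) and the update rule give
$$W_a^2/6\le Q^t_\ell\le2qW_a^2/\alpha,\qquad Q_\ell^{t+1}\le e^\theta Q^t_\ell.$$

Suppose $a$ is active at step $t$. Assign this step to the smallest level $r_\ell\ge|x^t|_a$. For every $g\sim a$,
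$$\max\{|x^t|_a,\eta^t_g\}\le\max\{r_\ell,\eta^t_g\}\le2\max\{|x^t|_a,\eta^t_g\}.$$
Since $y^t_{ga}=|x^t|_a/\max\{|x^t|_a,\eta_g^t\}$, the fast pairs account for at least a fraction $\alpha/2$ of $Q^t_\ell$. For each of them, $\eta_g^{t+1}=b^t_g\ge4\max\{|x^t|_a,\eta^t_g\}$, so its term is at least halved. Hence
$$Q^{t+1}_\ell\le e^{\theta-\alpha/4}Q^t_\ell.$$
If $n_\ell$ steps are assigned to level $\ell$, then $n_\ell\alpha/4\le\theta T+\log(12q/\alpha)\le2\theta T$. Summing over the levels proves the claim.

Next, put $\kappa=\alpha^2/(16\Lambda\theta)$, and call $a$ *heavy* if $e^t_a>\kappa c_a$. By the floor and (5),
$$\sum_{g\sim a}\frac{w_g}{\eta^t_g}\le\frac{2c_a}{\alpha z_a}=\frac{2qc_a^2}\alpha.$$
For $t\in\mathcal T$, Cauchy–Schwarz and (6) now give
$$\sum_a\Big(\frac{e^t_a}{c_a}\Big)^2\le\frac{2q}\alpha\sum_{g\text{ wide}}w_g\eta_g^t(\rho^t_g)^2\le\frac{16q\theta}\Lambda.$$
The number of heavy atoms is therefore at most $16q\theta/(\Lambda\kappa^2)=4096\,\theta^3\tau^5=\theta^{-2}/8$.

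Set $\tilde y^t_{ga}=0$ when $(g,a)$ is fast and $a$ is not heavy, and $\tilde y^t_{ga}=y^t_{ga}$ otherwise. A wide group has fewer than 16 pairs that are not fast. It therefore retains at most $16+\theta^{-2}/8\le\theta^{-2}$ entries, each at most one. So (7) applies.

The amount removed from $v^t_a$ is at most $\alpha v^t_a+\kappa c_a\mathbf 1\{a\text{ active}\}$. By the bound on active steps and (5),
$$(1-\alpha)\sum_{t\in\mathcal T}\langle v^t,|\xi|\rangle\le(1+\alpha)T\phi(\xi)+\alpha T\langle c,|\xi|\rangle\le(1+2\alpha)T\phi(\xi).\qquad∎$$

### B.4 Proof of Theorem 2

We use a resisting oracle (Nemirovski and Yudin, 1983): the loss is built while the algorithm runs. A *piece* is a set of variables that contains every group it meets. The norm $\phi$ is additive over disjoint pieces.

Fix $\delta>0$. Put $C_0=\sum_gw_g$, so that $\phi\le C_0\|\cdot\|$, and put $M=2C_0^2/\delta^2$. If the $t$-th call specifies $f$, let
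$$f^t(x)=\min_\beta\Big\{f(\beta)+\frac M2\|\beta-x\|^2\Big\}\tag{8}$$
be its Moreau envelope. This function is convex, continuously differentiable and coercive. It is separable over the same partition as $f$, and it depends only on the block norms if $f$ does.

Choose $u_0$ on a piece $S_0$ with $\phi(u_0)=1$, and put $u_0'=0$ and $s_0=1$. Given the pairs $(u_i,u_i')$ for $i<t$, define
$$P_t(s_1,\dots,s_t)=\sum_{i=0}^{t-1}\big[(s_i-s_{i+1})u_i+s_{i+1}u_i'\big].$$
We call $(u_t,u_t')$ a *$\delta$-link* if the following hold.

- **(L1)** Both vectors are supported on a piece $S_t$ disjoint from $S_0,\dots,S_{t-1}$. Both are orthogonal to $\nabla f^i(x^i)$ for $1\le i<t$.
- **(L2)** $\phi(u_t)\ge1$ and $\phi(u'_t)\le\delta$.
- **(L3)** On the affine set $\mathcal A_t=\{P_t(s)+s_tu_t:s\in\mathbb R^t\}$, the function $f^t$ has a minimizer $x^t$ with $\langle\nabla f^t(x^t),u_t-u_t'\rangle=0$.

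Thus the $t$-th penalty sees no gain in replacing $u_t$ by $u_t'$, although $\phi$ gains a great deal. Lemma 3 below turns links into a lower bound, and Lemma 5 constructs them. It remains to check their hypotheses.

**Part 1.** Put $n_0=T+1$ and $N=2q(T+1)$. Form $T+2$ disjoint pieces of $N+n_0$ copies each. This uses at most $6q(T+1)^2\le qD^2$ copies. In each copy, let a cell consist of one variable from each atom.

Both norms depend only on atom norms, so each cell supports a vector with $\psi/\phi=D$. On $T+1$ cells, some nonzero combination of these vectors satisfies any $T$ homogeneous linear constraints. That combination still has $\psi/\phi=D$. A vector with at most one nonzero entry per copy has $\phi=\psi$. Lemma 5 applies with $D_0=D$, and Lemma 3 with $\delta=32/D$ proves the claim.

**Part 2.** Put $k=1024^2(T+1)^2$. Take $T+2$ disjoint arrays, each with $k+1$ rows and $k$ columns. The groups are the rows, with weight 1, and the columns, with weight $k^{-1/2}$. All atoms are singletons, and $K,m,p$ have the stated orders.

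Use the arrays as pieces and their rows as cells, with $n_0=1$ and $N=k$. On one row, intersect the cube $[-1,1]^k$ with a subspace of codimension at most $T$. A vertex $u$ of the intersection has at least $k-T\ge k/2$ entries equal to $\pm1$. Hence $\psi(u)\ge k/2$, while $\phi(u)\le2\sqrt k$. A vector $v$ with at most one nonzero entry per row has $\phi(v)\ge\|v\|_1\ge\psi(v)/2$.

Lemma 5 applies with $D_0=\sqrt k/4$ and gives $(T+1)\delta=1/8$. Lemma 3 finishes the proof. ∎

### B.5 Lemmas for the proof of Theorem 2

**Lemma 3.** *Let $T\ge1$ and $(T+1)\delta\le1/8$. Suppose a $\delta$-link can be supplied for each of $T$ successive calls, leaving unused a piece with at least $T+2$ variables. Then every deterministic algorithm making at most $T$ calls has, for some squared loss and valid answers,*
$$F(\hat\beta)>1/4\qquad\text{and}\qquad F^*\le(T+1)\delta.$$

*Proof.* We may assume that exactly $T$ calls are made. At call $t$, construct the link and put $g^t=\nabla f^t(x^t)$. Return the point $\beta^t=x^t-g^t/M$, the loss value $\|g^t\|^2/(2M)$ and the gradient $-g^t$.

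After the algorithm outputs $\hat\beta$, choose $u_{T+1}$ on the unused piece, orthogonal to $g^1,\dots,g^T,\hat\beta$, with $\|u_{T+1}\|=\delta/C_0$. Put
$$\mathcal A=\{P_{T+1}(s)+s_{T+1}u_{T+1}\},\qquad L(\beta)=\frac M2\operatorname{dist}(\beta,\mathcal A)^2.$$
This is a squared loss, whose design is a multiple of the projection onto the normal space of $\mathcal A$.

We check that the answers are valid. Setting $s_i=0$ for $i>t$ shows that $x^t\in\mathcal A$. The directions of $\mathcal A$ are spanned by $u'_{i-1}-u_{i-1}+u_i$ for $1\le i\le T+1$. The vector $g^t$ is orthogonal to these for $i\le t$ by minimality on $\mathcal A_t$. It is orthogonal to the rest by (L3), (L1) and the choice of $u_{T+1}$. Therefore $x^t$ is the projection of $\beta^t$ onto $\mathcal A$, and the reported value and gradient are correct. Moreover, $\beta^t$ attains the minimum in (8) at $x^t$, so $g^t\in\partial f(\beta^t)$. Hence $\beta^t$ minimizes $L+f$.

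Taking every $s_i=1$ gives a point of $\mathcal A$ with $\phi\le(T+1)\delta$. This bounds $F^*$.

If $L(\hat\beta)>1/4$, we are done. Otherwise the projection $x$ of $\hat\beta$ onto $\mathcal A$ satisfies $\|x-\hat\beta\|\le\delta/(2C_0)$. Let $s$ be parameters of $x$. Taking the inner product of $x-\hat\beta$ with $u_{T+1}$ gives $|s_{T+1}|\le1/2$. Thus $\ell=\sum_{i=0}^T|s_i-s_{i+1}|\ge1/2$, and every $|s_i|\le1+\ell$. By additivity and (L2),
$$\phi(x)\ge\ell-(T+1)\delta(1+\ell)\ge5/16.$$
Finally, $\phi(\hat\beta)\ge5/16-\delta/2>1/4$. ∎

**Lemma 4.** *At call $t$, let $Z$ be a subspace supported on an unused piece and orthogonal to the earlier gradients $\nabla f^i(x^i)$. Suppose that*
$$f^t(P_t(s)+x)=f^t(P_t(s))+\bar f(x)\qquad(s\in\mathbb R^t,\ x\in Z),$$
*where $\bar f$ is convex, continuously differentiable and separable over some blocks, with $\bar f(0)=0$ and $\nabla\bar f(0)=0$. Put $E(x)=\langle\nabla\bar f(x),x\rangle$.*

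*Let $\Gamma:[0,\infty)\to[0,\infty)$ be continuous with $\Gamma(0)=0$. Suppose that for every $\sigma>0$ there are $v,y,u\in Z$, with $v$ supported on different blocks from $y$ and $u$, such that*
$$\phi(v)\ge\sigma,\qquad\phi(u)\le\delta,\qquad E(v)+E(y)\le\sigma\Gamma(\sigma),\qquad\langle\nabla\bar f(y),u\rangle\ge\Gamma(\sigma).\tag{9}$$
*Then a $\delta$-link exists.*

*Proof.* For real $s$, define
$$h(s)=\min_{s_1,\dots,s_{t-1}}f^t(P_t(s_1,\dots,s_{t-1},s)).$$
A coercive function attains its minimum on every affine set. Hence $h$ is well defined and has a minimizer $\bar s$. It is convex, and at each point it is touched from above by a differentiable function. So it is continuously differentiable.

The function $\Gamma(|s|)-|h'(s)|$ is nonpositive at 0 and nonnegative at $\bar s$. Choose a zero $s$ between these points, and put $\mu=-h'(s)$. Then $|\mu|=\Gamma(|s|)$, and convexity gives $s\mu\ge0$.

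If $s=0$, then $\mu=0$. Take any $u_t\in Z$ with $\phi(u_t)=1$, and take $u_t'=0$.

If $s\ne0$, take $v,y,u$ for $\sigma=|s|$. By coercivity, $E(\kappa v)\ge\bar f(\kappa v)\to\infty$ as $\kappa\to\infty$. By (9), some $\kappa\ge1$ therefore satisfies $E(\kappa v)+E(y)=s\mu$. Put $u_t=(\kappa v+y)/s$. The supports are disjoint, so $\phi(u_t)\ge1$. Let $u_t'$ be a multiple of $u$, with coefficient in $[-1,1]$, such that $\langle\nabla\bar f(y),u_t'\rangle=\mu$.

In both cases (L1) and (L2) hold, and
$$\langle\nabla\bar f(su_t),u_t\rangle=\mu=\langle\nabla\bar f(su_t),u'_t\rangle.$$
The first equality says that $s$ minimizes $s'\mapsto h(s')+\bar f(s'u_t)$. At the corresponding minimizer $x^t\in\mathcal A_t$, the gradients $\nabla f^t(x^t)$ and $\nabla\bar f(su_t)$ agree as functionals on $Z$. This gives (L3). ∎

**Lemma 5.** *Let $N\ge2T$. Suppose an unused piece contains $N+n_0$ disjoint nonempty sets, called cells, whose union contains at most one variable from each atom. Assume:*

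*(a) Any $n_0$ cells contain at most $N$ variables in total. Among the vectors supported on them, every subspace of codimension at most $T$ contains some $u\ne0$ with $\psi(u)\ge D_0\phi(u)$.*

*(b) If $v$ is supported on the cells and has at most one nonzero entry in each, then $\phi(v)\ge\psi(v)/2$.*

*Then any separable call with index $t\le T$ has a $(32/D_0)$-link on this piece.*

*Proof.* Let $Z$ consist of the vectors supported on the cells and orthogonal to $\nabla f^t(0)$ and to the earlier gradients. These are at most $T$ constraints. For a variable $j$ in a cell, with coordinate vector $e_j$, put
$$\bar f_j(x)=f^t(xe_j)-f^t(0)-x\,\partial_jf^t(0).$$
Then $\bar f_j\ge0$, and $\bar f(x)=\sum_j\bar f_j(x_j)$ satisfies the first hypothesis of Lemma 4. Let $W_j$ be the weight of the atom containing $j$.

Given $\sigma\ge0$, put $r=4\sigma/N$ and
$$\gamma_j=W_j^{-1}\max_\pm|\bar f_j'(\pm r/W_j)|.$$
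Give each cell the score $\min_j\gamma_j$, taken over its variables. Let $\gamma$ be the $n_0$-th largest score, and set $\Gamma(\sigma)=8\gamma$. This function is continuous and vanishes at 0. Now fix $\sigma>0$. There are $n_0$ cells, called *stiff*, in which every $\gamma_j\ge\gamma$, such that each of the other $N$ cells has a variable with $\gamma_j\le\gamma$.

*Construction of $v$.* Select one such variable in each of the other $N$ cells. Consider the polytope of vectors in $Z$ that are supported on these variables and satisfy $W_j|v_j|\le r$. Let $v$ be a vertex. At least $N-T\ge N/2$ of the bounds are tight. By (b) and monotonicity of $\bar f_j'$,
$$\phi(v)\ge Nr/4=\sigma,\qquad E(v)\le N\gamma r.$$

*Construction of $u$.* Let $Z'$ consist of the vectors in $Z$ supported on the stiff cells. By (a), there is $u\in Z'$ with $\psi(u)=32$ and $\phi(u)\le32/D_0$. For each variable in a stiff cell, choose a sign $\chi_j$ with
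$$\chi_j\bar f_j'(\chi_jr/W_j)\ge\gamma W_j.$$
After replacing $u$ by $-u$ if necessary, $\sum_{j:\chi_ju_j>0}W_j|u_j|\ge16$. Put $b_j=\chi_j\gamma W_j/2$ on these indices and $b_j=0$ elsewhere. Then $\langle b,u\rangle\ge8\gamma$.

*Construction of $y$.* For all real $x$, we have $\bar f_j(x)\ge2b_jx-\gamma r$. The right side is nonpositive if $b_j=0$ or $\chi_jx\le r/W_j$. Otherwise the inequality follows from the slope bound at $\chi_jr/W_j$. Summing gives
$$\bar f(x)\ge2\langle b,x\rangle-N\gamma r\qquad(x\in Z').\tag{10}$$
Consequently $\bar f-\langle b,\cdot\rangle\ge(\bar f-N\gamma r)/2$ is coercive on $Z'$. Let $y$ minimize it there. Then $\nabla\bar f(y)$ and $b$ agree as functionals on $Z'$. In particular,
$$\langle\nabla\bar f(y),u\rangle\ge8\gamma,\qquad E(y)=\langle b,y\rangle.$$
Since $\bar f(y)\le E(y)$, inequality (10) yields $E(y)\le N\gamma r$. Hence $E(v)+E(y)\le8\sigma\gamma$. This verifies (9), and Lemma 4 applies. ∎

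### B.6 Proof of Theorem 3

For a nonempty set $B$ of variables, let $\omega_B$ be the maximum of $\phi$ over unit vectors supported on $B$.

**Lemma 6.** *For every partition of one $k\times k$ array into blocks $B$, there is $\xi\ne0$ on that array with*
$$\sum_B\omega_B\|\xi_B\|\ge\frac{\sqrt k}{6\log_2(2k)}\,\phi(\xi).$$

*Proof.* Let $\ell_B$ be the larger of the numbers of rows and of columns met by $B$. Spreading a unit vector evenly over distinct rows or distinct columns shows that $\omega_B\ge\sqrt{\ell_B}$. For some power of two $\ell\le k$, the blocks with $\ell\le\ell_B<2\ell$ cover at least $k^2/\log_2(2k)$ entries.

Keep each row and each column independently with probability $1/\ell$. Let $\xi$ be the indicator of the entries whose row and column are both kept. Jensen's inequality gives $\mathbb E\phi(\xi)\le2(k/\ell)^{3/2}$.

For one of the blocks above, put $U=\|\xi_B\|^2$, so that $\mathbb EU=|B|/\ell^2$. Given that a particular entry of $B$ is kept, the mean of $U$ is at most $1+2+2+4=9$. Hence $\mathbb EU^2\le9\,\mathbb EU$. By Hölder's inequality,
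$$\mathbb E\sqrt U\ge(\mathbb EU)^{3/2}/(\mathbb EU^2)^{1/2}\ge\mathbb EU/3.$$
Therefore
$$\mathbb E\sum_B\omega_B\|\xi_B\|\ge\frac{\sqrt k\,(k/\ell)^{3/2}}{3\log_2(2k)}.$$
Comparing the two expectations proves the lemma. ∎

*Proof of Theorem 3.* Put $\delta=12\log_2(2k)/\sqrt k$, so that $(T+1)\delta\le1/8$. The hypothesis also forces $k\ge192^2$. Let $S_0$ be one array. We construct each link on at most $k^2+1$ unused arrays, so at most $k^3$ arrays are ever used. Lemma 3, whose proof does not depend on the type of call, then gives the theorem.

Write the envelope as $f^t(x)=\sum_Bf_B(\|x_B\|)$, where each $f_B$ is continuously differentiable and $f_B'(0)=0$. Its gradient vanishes at every zero coordinate of $x$. Thus the orthogonality in (L1) is automatic on unused arrays.

**Case 1: some block meets at least $k+1$ unused arrays.** Choose variables $j_0,\dots,j_k$ of that block in distinct unused arrays, and put
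$$u_t=k^{-1/2}e_{j_0}+k^{-1}\sum_{i=1}^ke_{j_i},\qquad u'_t=2k^{-1/2}e_{j_0}.$$
Then $\phi(u_t)\ge1$ and $\phi(u_t')=4/\sqrt k\le\delta$. At every point of $\mathcal A_t$, the gradient restricted to these variables is a multiple of $u_t$. Since $\langle u_t,u_t-u_t'\rangle=0$, (L3) holds.

**Case 2: every block meets at most $k$ unused arrays.** At most $k^5$ blocks meet used arrays. Set aside the at most $k^6$ unused arrays that these blocks meet. At least $k^6-k^3$ arrays remain, and each shares a block with at most $k^3$ of them. We can therefore choose $k^2+1$ of them greedily so that no block meets two.

Let $Z$ consist of all vectors on the chosen arrays. Replace each block by its trace on these arrays, discarding empty traces. The first hypothesis of Lemma 4 holds with $\bar f(x)=\sum_B(f_B(\|x_B\|)-f_B(0))$. Given $\sigma\ge0$, put
$$r=\frac\sigma{k^2},\qquad
\gamma=\max_{\text{chosen arrays }A}\ \min_{B\subseteq A}\frac{f_B'(r/\omega_B)}{\omega_B},\qquad
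\Gamma(\sigma)=2\gamma.$$
This function is continuous and vanishes at 0. Fix $\sigma>0$, and let $A^*$ attain the maximum.

Each of the other $k^2$ arrays has a block with $f'_B(r/\omega_B)\le\gamma\omega_B$. On that block choose $v_B$ with $\|v_B\|=r/\omega_B$ and $\phi(v_B)=r$. The sum $v$ of these vectors satisfies $\phi(v)=\sigma$ and $E(v)\le\sigma\gamma$.

On $A^*$, take $\xi$ from Lemma 6. For each block with $\xi_B\ne0$, the intermediate value theorem gives a nonnegative multiple $y_B$ of $\xi_B$ with
$$\|y_B\|\le r/\omega_B,\qquad f_B'(\|y_B\|)=\gamma\omega_B.$$
Set $y=0$ elsewhere. There are at most $k^2$ blocks in $A^*$, so $E(y)\le\sigma\gamma$. Finally, put
$$u=2\xi\Big/\sum_B\omega_B\|\xi_B\|.$$
Then $\phi(u)\le\delta$ and $\langle\nabla\bar f(y),u\rangle=2\gamma$. This verifies (9), and Lemma 4 supplies the link. ∎
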